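# LEARNING RATES THAT SHRINK VOLUMES IN LINEAR SGD

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

The largest convergent learning rate of linear SGD is the rate at which distances between runs stop shrinking. We ask what happens to areas and higher-dimensional volumes. For batch size one, independent sampling and $0<p\le2$, we show that the growth factor of the $p$th moment of $r$-dimensional volume is concave in $r$. This holds at every learning rate and for all data with a finite moment of order $2p$. It fails for every $p>2$. As a consequence, the usual mean-square threshold is the lowest of $d$ ordered thresholds, one for each dimension of volume. For centered Gaussian data of bounded condition number, their reciprocals are asymptotically equally spaced as $d$ grows.

## 1 Overview

We work in the setting of Bulatov and Grossman [4]. Observations $x_1,x_2,\ldots$ are independent copies of a random vector $x\in\mathbb R^d$, and $H=E[xx']$. After $k$ steps of least squares SGD with learning rate $\alpha>0$, the initial error has been multiplied by

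$$J_k=M_k\cdots M_1,\qquad M_i=I-\alpha x_ix_i'$$

Start $r+1$ runs at different points and feed them the same observations. They span a simplex whose edges are multiplied by $J_k$. For $r=1$, the squared length tends to zero in expectation from all starting points exactly when $\alpha$ is below the threshold $\alpha_a$ of [4]. For which learning rates does the simplex collapse when $r>1$?

It is not clear in advance that $\alpha<\alpha_a$ is enough. Squared volume has degree $2r$ in the errors, and moments of that degree can diverge below $\alpha_a$. With batches of size two, expected squared area can in fact blow up while expected squared length goes to zero (Appendix B).

For a list of vectors $L=(v_1,\ldots,v_r)$, let $\operatorname{vol}L=\sqrt{\det(v_i'v_j)}$. The empty list has volume 1. Fix $p>0$. For a matrix $W$, let $W_S$ be the list of its columns with indices in $S$, and define

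$$V_r(W)=\sum_{|S|=r}(\operatorname{vol}W_S)^p,\qquad \rho_r=\lim_{k\to\infty}\big(E\,V_r(J_k)\big)^{1/k} \tag{1}$$

We write $\rho_r(p)$ when the exponent needs to be shown. Then

- $\rho_0=1$
- $\rho_1<1$ says that the $p$th moment of the error decays geometrically
- $\rho_r<1$ says the same about $r$-dimensional volume

**Theorem 1.** *Let $0<p\le2$ and $E\|x\|^{2p}<\infty$. For every $\alpha>0$ and $1\le r<d$,*

$$\rho_{r-1}+\rho_{r+1}\le2\rho_r \tag{2}$$

*If $p>2$ and $x$ is standard normal, Eq 2 fails for every $\alpha>0$ and every $1\le r<d$.*

Apart from a boundary case, Eq 2 and the elementary bound $\max_r\rho_r\le1+\rho_d$ are the only constraints when $p\le2$. Every concave sequence with $\rho_0=1$ and $\max_r\rho_r<1+\rho_d$ comes from some distribution (Appendix A).

For $p=2$ we get an ordered family of learning rates.

**Theorem 2.** *Let $p=2$, $E\|x\|^4<\infty$ and $H\succ0$. For each $1\le r\le d$ there is a threshold $\alpha_r$ such that $\rho_r<1$ if and only if $\alpha<\alpha_r$. These satisfy*

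$$\alpha_a=\alpha_1\le\alpha_2\le\cdots\le\alpha_d=\frac{2E\|x\|^2}{E\|x\|^4} \tag{3}$$

*Every strictly increasing sequence of $d$ positive numbers occurs in this way.*

Gaussian thresholds are much more rigid. Scaling $x$ scales all thresholds by the same factor, so we may normalize the trace.

**Theorem 3.** *Let $p=2$, $d\ge2$ and $x\sim N(0,H)$, where $H$ has positive eigenvalues $s_1,\ldots,s_d$ with sum 1. Put $\tau=4\big(\operatorname{Tr}H^3-(\operatorname{Tr}H^2)^2\big)$. Then*

$$\frac2{\alpha_r}=1+2\operatorname{Tr}H^2+z_r,\qquad 0\le z_r\le2\tau \tag{4}$$

*If in addition $\epsilon=\sqrt{\tau/s_{\min}}\le1/6$, then for all $1\le r\le d$*

$$\frac{1-2\epsilon}{(1+\epsilon)^2}\;\tau\,\frac{d-r}{d-1}\;\le\; z_r\;\le\;\frac{1+3\epsilon}{(1-3\epsilon)^2}\;\tau\,\frac{d-r}{d-1} \tag{5}$$

The number $\tau$ is the variance of $2s_i$ under the weights $s_i$, so $\tau\le(s_{\max}-s_{\min})^2$. If $H$ has condition number $\kappa$, this gives $\epsilon\le(\kappa-1)/\sqrt d$.

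The proof of Theorem 1 also tells us about heavy tails. In regression with several outputs and label noise $\xi_k$, the error is a matrix which obeys $\Theta_k=M_k\Theta_{k-1}+\alpha x_k\xi_k'$. Large stationary errors turn out to be unlikely in several directions at once.

**Theorem 4.** *Let $0<p\le2$ and let the pairs $(x_k,\xi_k)$ be i.i.d. Assume $E\|x\|^{2p}<\infty$, $E\|x\xi'\|^p<\infty$ and $\rho_1(p)<1$. Then the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the stationary error $\Theta$ satisfy*

$$E\,\sigma_r^{\,rp}\le E(\sigma_1\cdots\sigma_r)^p\le\frac{\big(E\,V_1(\Theta)\big)^r}{r!}<\infty \tag{6}$$

*These assumptions do not guarantee any moment of $\sigma_r$ of order above $rp$.*

For $p=2$ we have $V_1(\Theta)=\|\Theta\|_F^2$. Under these moment assumptions, $\sigma_r$ therefore has a finite moment of order $2r$ at every learning rate below $\alpha_a$.

After an example and a review of earlier work, Section 3 proves Theorem 1 and Section 4 derives the thresholds in Theorems 2 and 3. Appendix A constructs data with prescribed growth factors or thresholds, Appendix B treats mini-batches, and Appendix C proves Theorem 4.

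### 1.1 Example

Take $p=2$ and the example of [4], a centered Gaussian with covariance $\operatorname{diag}(1,2)$. Then

$$\rho_1=1-3\alpha+\tfrac{15}2\alpha^2+\tfrac12\sqrt{(2\alpha-9\alpha^2)^2+16\alpha^4},\qquad \rho_2=1-6\alpha+19\alpha^2$$

The first is the top eigenvalue of the matrix $B$ of [4], and the second is $E(1-\alpha\|x\|^2)^2$. The thresholds are

$$\alpha_1=\frac4{9+\sqrt{17}}\approx0.3048,\qquad \alpha_2=\frac6{19}\approx0.3158$$

At $\alpha=0.31$ we get $\rho_1\approx1.019$ and $\rho_2\approx0.966$. In mean square, the triangle formed by three runs gets longer while its area vanishes. We can also check Eq 2 directly:

$$2\rho_1-\rho_0-\rho_2=\sqrt{(2\alpha-9\alpha^2)^2+16\alpha^4}-4\alpha^2\ge0$$

Equality holds at $\alpha=2/9$.

## 2 Previous results

The case $r=1$ has been studied in detail. The mean-square threshold is analyzed by Défossez and Bach [7], Jain et al. [10], Bulatov and Grossman [4], and Mulayoff and Michaeli [11]. Gürbüzbalaban, Şimşekli and Zhu [8] connect the equation $\rho_1(p)=1$ to the tail index of the stationary error. Chemnitz and Engel [6] describe stability through the top Lyapunov exponent.

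Bounding a volume by the product of its edge lengths gives

$$\rho_r(p)\le\rho_1(rp)$$

To control $r$-dimensional volume this way, one needs a convergent moment of order $rp$. For $p\le2$, Theorem 1 gives

$$\rho_r(p)\le1+r\big(\rho_1(p)-1\big)$$

which needs only order $p$.

For logarithms of volumes, concavity is classical, since the growth rate is the sum of the $r$ largest Lyapunov exponents. Tuci et al. [16] use expected logarithms of volume expansion to bound the generalization error of stochastic optimizers. For moments, general random matrices have no such property. If $M=cI$ with a random scalar $c$, then $\rho_r=E|c|^{rp}$ is convex in $r$.

Our proof comes from the geometry of polynomials. Borcea, Brändén and Liggett [2] showed that the symmetric exclusion process preserves real stability. They treat one random transposition and then pass to continuous time, and we follow the same plan. Brändén and Huh [3] proved a corresponding statement for Lorentzian polynomials. Our Lemma 8 is an analogue in which the transposition is replaced by an arbitrary rank-one perturbation of the identity.

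Two ingredients are known, and we include short proofs in our notation. Lemma 6 is a version of Corollary 1.8 of Anari, Liu, Oveis Gharan and Vinzant [1], which concerns powers of volumes for a fixed matrix. Lemma 7 is the local-to-global argument of Oppenheim [13] and of Shenfeld and van Handel [15], also used in [1, 3].

Related work on polynomial quantities includes Hall, Puder and Sawin [9], who prove real-rootedness of expected characteristic polynomials built from products of rank-one random variables. For $p=2$, the matrix $I-T_r$ of Section 4 has the form of a Hamiltonian of attracting fermions, and Rayudu et al. [14] prove a Lee–Yang theorem for a class of such Hamiltonians. For $p<2$, the quantity $V_r$ is not a polynomial in the matrix entries. We are not aware of earlier work on the thresholds $\alpha_r$ for $r>1$, or on Eq 2 for SGD.

## 3 Derivation of concavity

### 3.1 Poisson number of steps

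Let $\wedge^rW$ be the matrix of $r\times r$ minors of $W$. It is multiplicative in $W$, and its norm is the product of the $r$ largest singular values of $W$. Its columns have lengths $\operatorname{vol}W_S$. Hence $V_r(W)$ and $\|\wedge^rW\|^p$ agree up to factors which depend only on $p$ and the size of $W$.

If $\operatorname{rank}(Z-I)\le1$, then $Z$ fixes a hyperplane pointwise, so at most one of its singular values exceeds 1. Therefore

$$\|\wedge^rZ\|\le\max(1,\|Z\|) \tag{7}$$

It follows that $a_k=E\|\wedge^rJ_k\|^p$ is finite. It is also submultiplicative, so the limit in Eq 1 exists and $\rho_r^k\le a_k\le C_\delta(\rho_r+\delta)^k$ for every $\delta>0$.

Let $N_t$ be a Poisson variable with mean $t$, independent of the data. Since $E\,c^{N_t}=e^{t(c-1)}$, we get

$$\lim_{t\to\infty}\frac1t\log E\,V_r(J_{N_t})=\rho_r-1 \tag{8}$$

So Eq 2 will follow from log-concavity at finite $t$. We prove this for general rank-one updates.

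**Proposition 5.** *Let $0<p\le2$. Let $Z_1,Z_2,\ldots$ be i.i.d. real $n\times n$ matrices, independent of $N_t$, with $\operatorname{rank}(Z_i-I)\le1$ and $E\|Z_i\|^p<\infty$. For fixed matrices $C,D$ of compatible sizes, put*

$$W=CZ_{N_t}\cdots Z_1D,\qquad b_r=r!\,E\,V_r(W)$$

*Then $b_{r-1}b_{r+1}\le b_r^2$ and $b_r\le b_1^r$ for all $r\ge1$.*

### 3.2 Hyperbolic volume functions

Call a symmetric bilinear form $B$ *hyperbolic* if it is not positive definite on any two-dimensional subspace. This property is preserved by pointwise limits and by pullback under linear maps. We use three further facts.

- **(H1)** If $B(y,y)\le0$ on the kernel of a linear functional, then $B$ is hyperbolic.
- **(H2)** If $B$ is hyperbolic and $B(a,a)>0$, then $B(y,y)\le B(a,y)^2/B(a,a)$ for all $y$.
- **(H3)** If $B$ is hyperbolic, $B(a,a)=0$ and $B(a,b)>0$ for some $b$, then $B(y,y)\le0$ whenever $B(a,y)=0$.

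The first holds because every plane contains a nonzero vector of the kernel. The second says that the Gram matrix of $a,y$ is not positive definite. For the third, apply (H2) to $a+\delta b$ and let $\delta\downarrow0$.

A *volume function* is a function $f$ on finite lists of vectors in $\mathbb R^n$ with these properties:

- it is positive on linearly independent lists, including the empty one, and zero on dependent lists
- it does not change when the list is permuted, or when a multiple of one entry is added to another

We also allow a blank symbol $*$ as an entry, which $f$ ignores. Thus $f(*,v,L)=f(v,L)$ and $f(*,*,L)=f(L)$.

Let $\mathcal F$ be the space of formal finite combinations $\sum_ay_a[a]$ of points $a\in\mathbb R^n\cup\{*\}$, and extend $f$ multilinearly to lists of elements of $\mathcal F$. A matrix $Z$ acts linearly on $\mathcal F$ by $[v]\mapsto[Zv]$ and $[*]\mapsto[*]$.

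Call $f$ *hyperbolic* if the form $f(\cdot,\cdot,L)$ on $\mathcal F$ is hyperbolic for every list of vectors $L$. For dependent $L$ this form is zero, so in the proofs below we take $L$ independent.

The first lemma is the only place in the proof of Proposition 5 where $p\le2$ is used.

**Lemma 6.** *If $0<p\le2$ and $C$ is invertible, then $f(L)=(\operatorname{vol}CL)^p$ is a hyperbolic volume function.*

*Proof.* By pullback we may take $C=I$. Let $\bar v$ be the projection of $v$ onto the orthogonal complement of $L$. Put $\ell(v)=\|\bar v\|^p$ and $\ell(*)=1$, and consider

$$K(a,b)=\ell(a)\ell(b)-\frac{f(a,b,L)}{f(L)}$$

This vanishes if $a$ or $b$ is blank or lies in the span of $L$. Otherwise, with $c$ the cosine of the angle between $\bar a$ and $\bar b$,

$$K(a,b)=\ell(a)\ell(b)\Big(1-(1-c^2)^{p/2}\Big)$$

For $0<p\le2$, the last factor is a power series in $c$ with nonnegative coefficients, convergent on $[-1,1]$. The cosine is a positive semidefinite kernel, so $K$ is positive semidefinite by the Schur product theorem. Hence $f(y,y,L)\le0$ whenever $\sum_ay_a\ell(a)=0$, and (H1) applies. ∎

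Write $\mu^j$ for the list consisting of $j$ copies of $\mu$.

**Lemma 7.** *Let $f$ be a hyperbolic volume function and let $\mu\in\mathcal F$ have nonnegative coefficients. Then $f(\cdot,\cdot,\mu^j,L)$ is hyperbolic for every $j\ge0$ and every list of vectors $L$.*

*Proof.* We use induction on $j$. The case $j=0$ is the definition, so let $j\ge1$ and $A=f(\cdot,\cdot,\mu^j,L)$.

It is enough to consider $A$ as a matrix indexed by an arbitrary finite set $\Omega$ containing $*$ and the support of $\mu$. Points in the span of $L$ contribute zero in every slot, so we delete them from $\Omega$ and from $\mu$. By taking limits, we may assume $\mu_c>0$ for all $c\in\Omega$. Then $A(c,*)\ge\mu_*^jf(c,L)>0$ for all $c\in\Omega$. So the nonnegative matrix $A$ is irreducible, and $A(\mu,c)>0$.

Each form $A_c=f(\cdot,\cdot,\mu^{j-1},c,L)$ is hyperbolic by induction. By symmetry of $f$,

$$A=\sum_c\mu_cA_c,\qquad A_c(y,\mu)=A(y,c)$$

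Applying (H2) to each $A_c$ with $a=\mu$ gives

$$A(y,y)\le\sum_c\frac{\mu_c}{A(\mu,c)}\,A(y,c)^2$$

In matrix form this is $A\preceq A\Delta A$, where $\Delta$ is diagonal with entries $\mu_c/A(\mu,c)$. So $P=\Delta^{1/2}A\Delta^{1/2}$ satisfies $P\preceq P^2$ and has no eigenvalue in $(0,1)$.

On the other hand, $P$ is similar to $\Delta A$, and $\Delta A\mu=\mu$. By the Perron–Frobenius theorem, 1 is the largest eigenvalue of $P$ and it is simple. Hence $P$, and therefore $A$, has exactly one positive eigenvalue. ∎

### 3.3 Effect of one update

Sums of hyperbolic forms need not be hyperbolic. The main step is to show that the sum produced by a rank-one update is.

**Lemma 8.** *Let $f$ be a hyperbolic volume function, $Z=I+uw'$ and $0\le\delta<1$. Then*

$$g(L)=(1-\delta)f(L)+\delta f(ZL)$$

*is a hyperbolic volume function.*

*Proof.* The properties of a volume function are immediate, with positivity coming from the first term. Fix an independent list $L$.

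*Case 1: $w$ is orthogonal to every entry of $L$.* Then $ZL=L$. With $B=f(\cdot,\cdot,L)$, we have

$$g(y,y,L)=(1-\delta)B(y,y)+\delta B(Zy,Zy) \tag{9}$$

The matrix $Z$ changes each vector by a multiple of $u$. If $u$ lies in the span of $L$, this has no effect on $B$, so Eq 9 equals $B(y,y)$ and we are done.

Otherwise $B(u,u)=0$ and $B(u,*)>0$. Also $B(u,Zy)=B(u,y)$ for all $y\in\mathcal F$, because $u$ is now an entry of the list. If $B(u,y)=0$, then (H3) applies to both $y$ and $Zy$, so both terms of Eq 9 are nonpositive. We conclude by (H1).

*Case 2: some entry $v$ of $L$ has $w'v\ne0$.* Subtracting multiples of $v$ from the other entries, we may assume $L=(v,L_0)$ with $w$ orthogonal to $L_0$. Let $R=I-vw'/(w'v)$. This matrix changes each vector by a multiple of $v$, and $ZR=R$. Since also $ZL_0=L_0$,

$$g(y,y,L)=g(Ry,Ry,v,L_0)=f(Ry,Ry,\mu,L_0),\qquad \mu=(1-\delta)[v]+\delta[Zv]$$

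This is the pullback of a form which is hyperbolic by Lemma 7. ∎

### 3.4 From one update to many

*Proof of Proposition 5.* First assume that $C$ is invertible and that $Z_i$ takes finitely many values $Y_1,\ldots,Y_l$, with probabilities $\pi_1,\ldots,\pi_l$. Take an integer $K>t$ and run $K$ rounds. In each round go through $i=1,\ldots,l$ and apply $Y_i$ with probability $t\pi_i/K$, independently of everything else. Let $\Pi$ be the resulting product.

Apply Lemma 6, and then Lemma 8 once for each factor of $\Pi$, from left to right. This shows that

$$f(L)=E(\operatorname{vol}C\Pi L)^p$$

is a hyperbolic volume function. Let $\mu=\sum_i[De_i]$. Lists with a repeated entry contribute zero, so

$$\tilde b_r:=f(\mu^r)=r!\,E\,V_r(C\Pi D)$$

By Lemma 7 the form $f(\cdot,\cdot,\mu^{r-1})$ is hyperbolic. Its Gram matrix on $[*],\mu$ is

$$\begin{pmatrix}\tilde b_{r-1}&\tilde b_r\\ \tilde b_r&\tilde b_{r+1}\end{pmatrix}$$

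This matrix has nonnegative entries and is not positive definite, so $\tilde b_{r-1}\tilde b_{r+1}\le\tilde b_r^2$.

Now let $K\to\infty$. By the Poisson limit theorem, the word of matrices that were applied converges in distribution to $(Z_1,\ldots,Z_{N_t})$. Its length $N$ satisfies $E\,c^N\le e^{t(c-1)}$ for all $c\ge1$, and $V_r(C\Pi D)$ is at most exponential in $N$. This gives uniform integrability, so $\tilde b_r\to b_r$.

For general $C$, use the invertible matrices $(C'C+I/j)^{1/2}$, which give the same volumes in the limit $j\to\infty$. For a general law, approximate $Z_i$ by i.i.d. finitely valued matrices $Z_i^{(j)}\to Z_i$ with $\operatorname{rank}(Z_i^{(j)}-I)\le1$ and $\|Z_i^{(j)}\|\le\|Z_i\|+1$. By Eq 7, all the resulting values of $V_r$ are bounded by a constant times

$$\prod_{i\le N_t}(1+\|Z_i\|)^p$$

This is integrable, so $b_{r-1}b_{r+1}\le b_r^2$ follows by dominated convergence.

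Finally, $b_0=1$. If $b_r=0$, then $W$ has rank below $r$ almost surely, so $b_{r+1}=0$. Log-concavity therefore makes $b_r^{1/r}$ nonincreasing, and $b_r\le b_1^r$. ∎

To obtain Eq 2, take $Z_i=M_i$ and $C=D=I$. Take logarithms in $b_{r-1}b_{r+1}\le b_r^2$, divide by $t$, and use Eq 8.

### 3.5 Isotropic case and moments above two

For rotation-invariant data, volume growth can be computed from a single step, as in Newman's calculation of Lyapunov exponents [12]. Write $x=\|x\|\theta$, where $\theta$ is uniform on the sphere and independent of $m=1-\alpha\|x\|^2$. If $L$ is a matrix with $r$ orthonormal columns, then

$$(\operatorname{vol}ML)^2=\det(L'M^2L)=1+(m^2-1)\|L'\theta\|^2$$

The law of this quantity does not depend on $L$. Hence

$$\rho_r=E\,\varphi(\theta_1^2+\cdots+\theta_r^2),\qquad \varphi(y)=\big(1+(m^2-1)y\big)^{p/2} \tag{10}$$

Put $y=\theta_1^2+\cdots+\theta_{r-1}^2$, $a=\theta_r^2$ and $b=\theta_{r+1}^2$. By exchangeability,

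$$\rho_{r+1}-2\rho_r+\rho_{r-1}=E\big[\varphi(y+a+b)-\varphi(y+a)-\varphi(y+b)+\varphi(y)\big]$$

For standard normal $x$, almost surely $m^2\ne1$ and $a,b>0$. If $p>2$, then $\varphi$ is strictly convex on $[0,1]$ and the right side is positive. This completes the proof of Theorem 1.

For $p>2$, even a convergent error moment of very high order does not force all volumes to shrink. Fix $q<\infty$. Take rotation-invariant data with $m=-2$ with probability $\beta$ and $m=0$ otherwise, where $2^{-p}<\beta<1/4$. Expanding Eq 10 with $E\theta_1^2=1/d$ and $E\theta_1^4\le3/d^2$, we get for large $d$

$$\rho_1(q)=1-\frac{q(1-4\beta)}{2d}+O(d^{-2})<1,\qquad \rho_d(p)=2^p\beta>1$$

## 4 Derivation of mean-square thresholds

In this section $p=2$. Since $xx'$ has rank one, every minor of $M$ is affine in $\alpha$:

$$\wedge^rM=I-\alpha X$$

Here $X$ depends linearly on $xx'$. The linear map involved is the additive compound. It sends a symmetric matrix to a symmetric matrix whose eigenvalues are the sums of $r$ of the original eigenvalues. So $X\succeq0$ and $E[X]\succ0$. Define

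$$T_r=E[\wedge^rM\otimes\wedge^rM]=I-\alpha F+\alpha^2Q \tag{11}$$

$$F=E[X]\otimes I+I\otimes E[X]\succ0,\qquad Q=E[X\otimes X]\succeq0$$

Note that $Q\ne0$. For $r=1$, $T_r$ is the matrix of the covariance operator $T$ of [4].

For any square random matrix $Y$ of size $\binom dr$ with finite second moments,

$$\|E[Y\otimes Y]\|\le E\|Y\|_F^2=(\operatorname{vec}I)'\,E[Y\otimes Y]\operatorname{vec}I\le\tbinom dr\|E[Y\otimes Y]\|$$

Take $Y=\wedge^rJ_{N_t}$. Then $\|Y\|_F^2=V_r(J_{N_t})$ and $E[Y\otimes Y]=e^{t(T_r-I)}$. Since $T_r$ is symmetric, Eq 8 gives $\rho_r=\lambda_{\max}(T_r)$. Thus $\rho_r<1$ is equivalent to $\alpha Q\prec F$, and the threshold is

$$\frac1{\alpha_r}=\lambda_{\max}(F^{-1}Q) \tag{12}$$

By Eq 2 and $\rho_0=1$, the ratio $(\rho_r-1)/r$ is nonincreasing in $r$. So $\rho_r<1$ implies $\rho_{r+1}<1$, which means $\alpha_r\le\alpha_{r+1}$. For $r=d$, the matrix $X$ is the scalar $\|x\|^2$. This proves Eq 3. The last claim of Theorem 2 is proved in Appendix A.

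### 4.1 Gaussian case

Assume the setting of Theorem 3 and rotate so that $H$ is diagonal. Since $E\|x\|^4=1+2\operatorname{Tr}H^2$, we have $z_r=2/\alpha_r-2/\alpha_d$.

The matrix $Y=\wedge^rM$ is indexed by $r$-element sets. Write $S^{ij}$ for the set obtained from $S$ by replacing $i\in S$ with $j\notin S$. The nonzero entries are

$$Y_{S,S}=1-\alpha\sum_{i\in S}x_i^2,\qquad Y_{S^{ij},S}=\pm\alpha x_ix_j$$

The product of two different entries of a column is odd in some coordinate, so it has mean zero. Hence $A\mapsto E[YAY]$ sends diagonal matrices to diagonal matrices. It acts on the diagonal through the symmetric nonnegative matrix $B_r$ with entries $E\,Y_{S,S'}^2$. This extends the reduction made in [4] for $r=1$. We get $E\,V_r(J_k)=\mathbf 1'B_r^k\mathbf 1$, so $\rho_r=\lambda_{\max}(B_r)$.

Let $g_i=2s_i-2\operatorname{Tr}H^2$, so that $\sum_is_ig_i=0$ and $\sum_is_ig_i^2=\tau$. Define

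$$h(S)=\sum_{i\in S}s_i,\qquad U(S)=\sum_{i\in S}s_ig_i,\qquad \mathcal L\psi(S)=\sum_{i\in S,\,j\notin S}s_is_j\big(\psi(S^{ij})-\psi(S)\big)$$

The operator $\mathcal L$ generates the symmetric exclusion process with $r$ particles and rates $s_is_j$. The entries of $B_r$ are

$$B_r(S,S)=1-2\alpha h(S)+\alpha^2\Big(h(S)^2+2\sum_{i\in S}s_i^2\Big),\qquad B_r(S^{ij},S)=\alpha^2s_is_j$$

Since $\mathcal L$ has diagonal entries $-h(S)(1-h(S))$, this can be written as

$$B_r=I+\alpha^2\big(\mathcal L+\operatorname{diag}(U-zh)\big),\qquad z=\frac2\alpha-\frac2{\alpha_d} \tag{13}$$

Let $\langle\cdot\rangle$ be the uniform average over $r$-element sets, and put

$$\mathcal E(\phi,\psi)=-\langle\psi\,\mathcal L\phi\rangle=\frac12\Big\langle\sum_{i\in S,\,j\notin S}s_is_j\big(\phi(S^{ij})-\phi(S)\big)\big(\psi(S^{ij})-\psi(S)\big)\Big\rangle$$

Write $\mathcal E(\psi)=\mathcal E(\psi,\psi)$. The condition $B_r\prec I$ gives

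$$z_r=\max_{\psi\ne0}\frac{\langle U\psi^2\rangle-\mathcal E(\psi)}{\langle h\psi^2\rangle} \tag{14}$$

By Eq 3 we have $0\le z_r\le z_1$, so Eq 4 only requires a bound for $r=1$. Write $\psi=c+\phi$ with $c$ constant and $\sum_is_i\phi_i=0$, and let $\nu^2=\sum_is_i\phi_i^2$. Multiply the numerator and denominator of Eq 14 by $d$. The denominator becomes $c^2+\nu^2$. Using $g_i\le2s_i-2s_i^2\le1/2$, the numerator becomes

$$2c\sum_is_ig_i\phi_i+\sum_is_ig_i\phi_i^2-\nu^2\le2|c|\sqrt\tau\,\nu-\frac{\nu^2}2\le2\tau c^2$$

Hence $z_1\le2\tau$.

### 4.2 Bounds on the spacing

We now prove Eq 5. We may assume $r<d$ and $\tau>0$, since otherwise $z_r=0$.

We use a theorem of Caputo, Liggett and Richthammer [5]. On any connected weighted graph with $d$ vertices, the symmetric exclusion process with $1\le r<d$ particles has the same spectral gap as the process with one particle. For one particle, $-\mathcal L=\operatorname{diag}(s)-ss'$, whose second smallest eigenvalue is at least $s_{\min}$ by interlacing. Therefore

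$$s_{\min}\langle\phi^2\rangle\le\mathcal E(\phi)\qquad\text{whenever }\langle\phi\rangle=0 \tag{15}$$

Define

$$G(S)=\sum_{i\in S}g_i,\qquad \Gamma(S)=\frac12\sum_{i\in S,\,j\notin S}s_is_j(g_i-g_j)^2$$

In the sum for $\mathcal LG$ we may let $j$ run over all indices, because the added terms cancel in pairs. This gives $\mathcal LG=-U$, and hence

$$\langle U\chi\rangle=\mathcal E(G,\chi)\qquad\text{for every function }\chi \tag{16}$$

Since $\frac12\sum_{i,j}s_is_j(g_i-g_j)^2=\tau$, we also have

$$0\le\Gamma\le\tau,\qquad 0<h\le1,\qquad \langle h\rangle=\frac rd,\qquad \mathcal E(G)=\langle\Gamma\rangle=\tau\frac{r(d-r)}{d(d-1)}$$

Put $\zeta=\langle\Gamma\rangle/\langle h\rangle=\tau(d-r)/(d-1)$, and note that $\zeta\le\tau$.

*Lower bound.* In Eq 14 take $\psi=1+\phi$ with $\phi=G-\langle G\rangle$. Eq 16 gives $\langle U\rangle=0$, $\langle U\phi\rangle=\langle\Gamma\rangle$ and $\langle U\phi^2\rangle=2\langle\Gamma\phi\rangle$. So the numerator equals $\langle\Gamma\rangle+2\langle\Gamma\phi\rangle$. By Eq 15 and Cauchy–Schwarz,

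$$\langle\phi^2\rangle\le\frac{\langle\Gamma\rangle}{s_{\min}}\le\epsilon^2\langle h\rangle,\qquad |\langle\Gamma\phi\rangle|\le\sqrt{\tau\langle\Gamma\rangle\langle\phi^2\rangle}\le\epsilon\langle\Gamma\rangle$$

The numerator is therefore at least $(1-2\epsilon)\langle\Gamma\rangle$. The denominator is at most $\big(\sqrt{\langle h\rangle}+\sqrt{\langle\phi^2\rangle}\big)^2\le(1+\epsilon)^2\langle h\rangle$. This gives the left inequality of Eq 5.

*Upper bound.* Let $\delta=3\epsilon\le1/2$. For real $\gamma,a,b$,

$$\gamma(a^2-b^2)\le(1-\delta)(a-b)^2+\frac{\gamma^2(a^2+b^2)}{2(1-\delta)}$$

Apply this to each term of $\mathcal E(G,\psi^2)$. By Eq 16, every $\psi$ satisfies

$$\langle U\psi^2\rangle-\mathcal E(\psi)\le\frac{\langle\Gamma\psi^2\rangle}{1-\delta}-\delta\,\mathcal E(\psi)$$

Write $\psi=c+\phi$ with $c$ constant and $\langle\phi\rangle=0$. The pointwise bounds $(1-\delta)c^2-\phi^2/\delta\le\psi^2\le(1+\delta)(c^2+\phi^2/\delta)$ give

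$$\langle\Gamma\psi^2\rangle\le(1+\delta)\Big(c^2\zeta\langle h\rangle+\frac\tau\delta\langle\phi^2\rangle\Big),\qquad \langle h\psi^2\rangle\ge(1-\delta)c^2\langle h\rangle-\frac1\delta\langle\phi^2\rangle$$

Take $z=\zeta(1+\delta)/(1-\delta)^2$, which is at most $6\tau$. When we combine the last two displays, the terms in $c^2$ cancel. Using Eq 15,

$$\langle U\psi^2\rangle-\mathcal E(\psi)-z\langle h\psi^2\rangle\le\frac{9\tau}\delta\langle\phi^2\rangle-\delta\,\mathcal E(\phi)\le\Big(\frac{9\epsilon^2}\delta-\delta\Big)\mathcal E(\phi)=0$$

Hence $z_r\le z$, which completes the proof of Theorem 3.

# 5 Appendix

## A Attainable sequences

Let $m=1-\alpha\|x\|^2=\det M$, so that $\rho_d=E|m|^p$. By Eq 7, every distribution satisfies

$$\rho_r\le E\max(1,|m|^p)\le1+\rho_d$$

For the constructions, let $x=\sqrt{c_i}\,e_i$ with probability $\pi_i$. All matrices are then diagonal, and

$$\rho_r=1+\max_{|S|=r}\sum_{i\in S}\pi_i\big(|1-\alpha c_i|^p-1\big) \tag{17}$$

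**Growth factors.** Suppose we are given a concave sequence with $\rho_0=1$ and $\max_r\rho_r<1+\rho_d$. Its increments $\nu_i=\rho_i-\rho_{i-1}$ are nonincreasing, and

$$\sum_i\max(-\nu_i,0)=\max_r\rho_r-\rho_d<1$$

Choose probabilities $\pi_i>\max(-\nu_i,0)$ with sum 1, and set $\alpha c_i=1+(1+\nu_i/\pi_i)^{1/p}$. The $i$th summand of Eq 17 is then $\nu_i$, so Eq 17 returns the given sequence.

**Thresholds.** Let $p=2$ and $h_i=\pi_ic_i$. Eq 17 gives

$$\frac2{\alpha_r}=\max_{|S|=r}\frac{\sum_{i\in S}c_ih_i}{\sum_{i\in S}h_i}$$

Given targets $t_1>\cdots>t_d>0$, take $h_i$ proportional to $K^i$. Define $c_1,c_2,\ldots$ in turn by requiring that the ratio for $S=\{1,\ldots,r\}$ equal $t_r$.

As $K\to\infty$, we have $c_i\to t_i$, and the ratio for any set $S$ tends to $t_{\max S}$. So for large $K$ all $c_i$ are positive and the maximum is attained at $\{1,\ldots,r\}$. Scale the $h_i$ so that the numbers $\pi_i=h_i/c_i$ sum to 1. Then $2/\alpha_r=t_r$ for every $r$.

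## B Mini-batches

The way batches are sampled matters.

**Fixed batch size.** Let $x,\tilde x$ be independent and uniform on $\{e_1,e_2\}$. With batch size two and $\alpha=5/2$, the update is $M=I-\frac54(xx'+\tilde x\tilde x')$. Its diagonal is $(-\frac32,1)$, $(-\frac14,-\frac14)$ or $(1,-\frac32)$, with probabilities $\frac14,\frac12,\frac14$. For $p=2$,

$$\rho_1=\frac{27}{32}<1<\frac{577}{512}=\rho_2$$

**Independent inclusion.** Fix a finite dataset $x^{(1)},\ldots,x^{(n)}$. At every step, include example $i$ in the batch with probability $\pi_i<1$, independently of all other choices, and let

$$M=I-\alpha\sum_{i\in\text{batch}}x^{(i)}x^{(i)\prime}$$

For $0<p\le2$, we claim that $r!\,E\,V_r(J_k)$ is log-concave in $r$ at every step $k$.

To see this, work with pairs $(a,b)\in\mathbb R^{2d}$, where $b$ holds the error. One step consists of the fixed map $(a,b)\mapsto(b,b)$, followed by the rank-one updates

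$$(a,b)\mapsto\big(a,\;b-\alpha x^{(i)}x^{(i)\prime}a\big)$$

each applied with probability $\pi_i$. Lemma 8 covers these updates. Composition with a fixed invertible matrix also preserves hyperbolic volume functions, by pullback. So the argument of Section 3.4 gives log-concavity when the fixed map and the final projection onto $b$ are replaced by invertible approximations. The claim follows by continuity.

As in Section 3.4, $(r!\,E\,V_r(J_k))^{1/r}$ is then nonincreasing in $r$. Letting $k\to\infty$, we find that $\rho_{r-1}\rho_{r+1}\le\rho_r^2$ and that $\rho_r^{1/r}$ is nonincreasing. In particular, $\rho_r<1$ still implies $\rho_{r+1}<1$.

## C Stationary distribution with label noise

We prove Theorem 4. Because $\rho_1<1$, the terms of the series

$$\Theta=\alpha\sum_{k\ge1}M_1\cdots M_{k-1}x_k\xi_k'$$

have geometrically decaying $p$th moments. So the series converges in $L^p$, and its law is the stationary distribution. If $\Theta_0=0$, then $\Theta_k$ has the law of the $k$th partial sum. Hence, as $t\to\infty$, $\Theta_{N_t}\to\Theta$ in distribution and $E\,V_1(\Theta_{N_t})\to E\,V_1(\Theta)<\infty$.

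The noisy recursion is still a rank-one update in a larger space:

$$\begin{pmatrix}\Theta_k\\ I\end{pmatrix}=Z_k\begin{pmatrix}\Theta_{k-1}\\ I\end{pmatrix},\qquad Z_k=I+\alpha\begin{pmatrix}x_k\\0\end{pmatrix}\begin{pmatrix}-x_k'&\xi_k'\end{pmatrix}$$

Our assumptions give $E\|Z_k\|^p<\infty$. Proposition 5 with $C=(I\;\;0)$ and $D=(0\;\;I)'$ yields

$$r!\,E\,V_r(\Theta_{N_t})\le\big(E\,V_1(\Theta_{N_t})\big)^r$$

By Fatou's lemma the same inequality holds for $\Theta$.

The sum $\sum_{|S|=r}(\operatorname{vol}\Theta_S)^2$ is the $r$th elementary symmetric function of the $\sigma_i^2$, so it is at least $(\sigma_1\cdots\sigma_r)^2$. Since $p\le2$, it follows that $(\sigma_1\cdots\sigma_r)^p\le V_r(\Theta)$. This proves Eq 6.

To see that the order $rp$ is optimal, fix $q>p$ and take $\alpha=1$. Let $(x,\xi)=(e_i,ye_i)$, where $i$ is uniform on $\{1,\ldots,d\}$ and $y$ is independent of $i$ with $P(y>u)=u^{-q}$ for $u\ge1$. The assumptions hold with $\rho_1=1-1/d$. Each step overwrites one diagonal entry, so $\Theta$ is diagonal with independent entries distributed as $y$. For $r\le d$ this gives $P(\sigma_r>u)\ge u^{-rq}$, and hence $E\,\sigma_r^{\,rq}=\infty$.

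## References

[1] Nima Anari, Kuikui Liu, Shayan Oveis Gharan, and Cynthia Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. arXiv:1811.01816.

[2] Julius Borcea, Petter Brändén, and Thomas M Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.

[3] Petter Brändén and June Huh. Lorentzian polynomials. *Ann. of Math.*, 192, 2020.

[4] Yaroslav Bulatov and Ben Grossman. Convergent learning rates for linear SGD. Preprint, October 2020.

[5] Pietro Caputo, Thomas M Liggett, and Thomas Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 23, 2010.

[6] Dennis Chemnitz and Maximilian Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *J. Mach. Learn. Res.*, 2025.

[7] Alexandre Défossez and Francis Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

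[8] Mert Gürbüzbalaban, Umut Şimşekli, and Lingjiong Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

[9] Chris Hall, Doron Puder, and William F Sawin. Ramanujan coverings of graphs. *Adv. Math.*, 323, 2018.

[10] Prateek Jain, Sham M Kakade, Rahul Kidambi, Praneeth Netrapalli, and Aaron Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *J. Mach. Learn. Res.*, 18, 2018.

[11] Rotem Mulayoff and Tomer Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.

[12] Charles M Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

[13] Izhar Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps. *Discrete Comput. Geom.*, 59, 2018.

[14] Chaithanya Rayudu, Takahiro Misawa, Andrew Zhao, and Jun Takahashi. Lee-Yang theorem for fermions. arXiv:2609.23942, 2026.

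[15] Yair Shenfeld and Ramon van Handel. Mixed volumes and the Bochner method. *Proc. Amer. Math. Soc.*, 147, 2019.

[16] Mario Tuci, Caner Korkmaz, Umut Şimşekli, and Tolga Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
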